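\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\XX}{\mathcal X}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{Accelerated Tracking of Strongly Quasar-Convex Losses:\\ Minimax Regret under a Variation Budget in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

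\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the dimension-free minimax dynamic regret for $(\kappa,\gamma)$-strongly quasar-convex losses whose cumulative variation in the uniform norm is at most $C$. The player receives one gradient per round, with variance at most $\sigma^2$ and delay at most $d$. The decision set is a ball, the minimizers stay away from its boundary, the parameters are known, and the environment does not react to the player. For slowly varying $G$-smooth losses, the regret after $T$ rounds has order
\[
\frac1\kappa\sqrt{\frac{G}{\kappa\gamma}}\,\log\Big(\frac{G}{\kappa\gamma}\Big)\Big(dC+\sigma\sqrt{TC/G}\Big).
\]
A randomized inertial method with logarithmically many time scales attains this rate. The logarithm is a cost of non-convexity: it disappears for convex losses. We also obtain matching bounds for every H\"older exponent of the gradient and every order of growth $q\ge2$. The lower bounds cover all randomized algorithms. They require a dimension that is a large enough polynomial in $T$ and a condition number above a constant. When noise dominates delay, their exact order uses losses that depend on past noise.
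\end{abstract}

\section{Introduction}

Online optimization \cite{Z} models a player who has to act before the cost of acting is known. In round $t$ the player chooses $x_t$ in a convex set $\XX\subset\RR^p$, pays $f_t(x_t)$, and later learns something about $f_t$. In a changing environment the natural benchmark is a minimizer $x_t^*$ of each loss, which leads to the non-stationary, or dynamic, regret
\[
R_T^{NS}=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big).
\]

This regret can be sub-linear only if change is limited. The two standard measures of change are
\[
V_T=\sum_{t=1}^{T-1}\|x_{t+1}^*-x_t^*\|
\qquad\text{and}\qquad
C_T=\sum_{t=1}^{T-1}\sup_{x\in\XX}|f_{t+1}(x)-f_t(x)|.
\]
The first is the path variation. A bound on the second is the variation budget of Besbes, Gur and Zeevi \cite{BGZ}. Such a bound can be read off the data of a problem without locating any minimizer.

Quasar-convexity \cite{HMR,HSS} keeps a weakened convexity inequality in the direction of the minimizer only. It covers certain generalized linear models, fractional objectives and system identification problems. Pun and Shames \cite{PS} bounded the regret of gradient descent on such losses in terms of $V_T$, and Lara and Vega \cite{LV} did so with delayed and inexact gradients. In \cite[Remark 4.4]{LV} it is observed that this analysis does not recover the bounds of \cite{BGZ}.

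There is a structural obstacle. The convex theory of $C_T$ compares the player with one fixed point during many rounds. The gradient of a quasar-convex loss, however, is only guaranteed to be informative about the current minimizer. It can be misleading about the minimizer of an almost identical loss.

In this paper we find the optimal regret under a variation budget for strongly quasar-convex losses, and for their analogues with growth of order $q>2$. We assume a H\"older continuous gradient, minimizers well inside a ball, known parameters, and an environment that does not react to the player (Assumption \ref{ass}). The answer has a simple form. Let $\eps$ be the variation that the environment can spend while the player waits for one reliable gradient. Let $\lambda$ and $b$ be the largest changes of a gradient and of a minimizer that a perturbation of size $\eps$ can cause. Then the optimal regret per round, until it reaches a constant, has order
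\[
\frac{\lambda b}{\kappa}\quad\text{if } q>2,
\qquad\qquad
\frac{\lambda b}{\kappa}\times\text{(an explicit logarithm)}\quad\text{if } q=2.
\]
The upper bound holds in every dimension. The lower bound holds in high dimension, when the condition number exceeds a constant. Three consequences stand out.
\begin{enumerate}
\item \emph{Non-convex tracking can be accelerated.} For smooth losses and $q=2$, the regret grows with the square root of the condition number, up to a logarithm, whereas the usual descent analysis is linear in it. For $q>2$ the gain is a power of $T/C$.
\item \emph{Non-convexity has a cost, already for $\kappa=1$.} The logarithm is necessary for strongly star-convex losses and can be removed for strongly convex ones.
\item \emph{Delay and noise act separately.} Up to a constant, the regret is the larger of the two regrets that they cause alone.
\end{enumerate}

Section \ref{sec:sa} reviews earlier work, and Section \ref{sec:pre} fixes the model. Section \ref{sec:main} contains the algorithm, the two main theorems and the proof of the upper bound. Section \ref{sec:ex} constructs a family of strongly quasar-convex functions and uses it to prove the lower bound. Section \ref{sec:con} lists what remains open.

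\section{State of the Art and Related Work}\label{sec:sa}

With noisy gradients and $C_T\le C$, the minimax regret has order $T^{2/3}C^{1/3}$ for convex losses and $(TC)^{1/2}$ for smooth strongly convex losses \cite{BGZ}. For quasar-convex and related losses, the regret bounds of \cite{GLZ,RBGM,PS,LV} are stated in terms of $V_T$.

For smooth unconstrained non-convex losses, a variation budget controls the size of the gradients \cite{RBGM,GZL}. In particular, stochastic gradient descent achieves $\sum_t\EE\|\nabla f_t(x_t)\|^2=\OO((TC)^{1/2})$. In our classes a small gradient implies a small optimality gap, so this gives the bounds labelled ``descent'' in Table \ref{tab}. Our results show that they are not optimal. Under a budget on the variation of the gradients, momentum can be harmful \cite{SHW}; that result concerns a different budget and a different method.

\begin{table}[ht]
\centering
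\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Work}&\textbf{Function}&\textbf{Delay}&\textbf{Regret}\\ \hline
\cite{BGZ}&Convex&No&$\Theta(T^{2/3}C^{1/3})$\\ \hline
\cite{BGZ}&Smooth, strongly convex&No&$\Theta((TC)^{1/2})$\\ \hline
\cite{LV}&Lipschitz, quasar-convex&Yes&$\OO(d(TV_T)^{1/2})$\\ \hline
Descent&Smooth, order $q=2$&No&$\OO(\kappa^{-1}\mu^{-1}(TC)^{1/2})$\\ \hline
Descent&Smooth, order $q>2$&No&$\OO(T(C/T)^{q/(4q-4)})$\\ \hline
This paper&Smooth, order $q=2$&Yes&$\Theta(\kappa^{-1}\mu^{-1/2}\log(1/\mu)(TC)^{1/2})$\\ \hline
This paper&Smooth, order $q>2$&Yes&$\Theta(T(C/T)^{(q+2)/(4q)})$\\ \hline
This paper&Lipschitz, order $q=2$&Yes&$\Theta((TC)^{1/2}\log(T/C))$\\ \hline
This paper&Lipschitz, order $q>2$&Yes&$\Theta(T(C/T)^{1/q})$\\ \hline
\end{tabular}
\caption{Dimension-free rates. The order $q$ and the modulus $\mu=\kappa\gamma/2$ are those of Definition \ref{def}. The last six rows are shown for $d=\sigma=1$ and small $C/T$; the last four are under the hypotheses of Corollary \ref{cor}.}\label{tab}
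\end{table}

Our algorithm combines two known devices. The first is the coupling of a gradient step with a learner for linear losses \cite{AO}, through a random point on a segment. This randomization comes from continuized acceleration \cite{E}, which was applied to a fixed quasar-convex function in \cite{WW}; see also \cite{ZC}. The second is the decomposition of a moving comparator over dyadic time scales \cite{ZCP,JO}. Together with Lemma \ref{lem:close}, the second device already suffices for Lipschitz losses. The smooth case needs both. We also use the treatment of H\"older gradients from \cite{N} and the treatment of constraints from \cite{Cu}.

The lower bound uses a variant of the chain function of \cite{CDHS} and the Bernoulli oracle of \cite{A}. Its new ingredients are a quasar-convex function whose minimizer moves at many time scales at a small cost in variation, and a perturbation that hides the slow part of that minimizer.

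\section{Preliminaries}\label{sec:pre}

We write $\BB_a$ for the closed Euclidean ball of radius $a$ about the origin, $P_{\BB_a}$ for the projection onto it, $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Constants in $\OO(\cdot)$ and $\asymp$ depend only on $q$ from now on.

\begin{definition}\label{def}
Let $\kappa\in(0,1]$, $\gamma>0$, $q\ge2$ and $\mu=\kappa\gamma/2$. A function $f\in\mathcal C^1(\RR^p)$ with a minimizer $x^*$ over $\XX$ is \emph{$(\kappa,\gamma)$-quasar-convex of order $q$} on $\XX$ if
\begin{equation}\label{eq:qc}
\scal{\nabla f(x)}{x-x^*}\ge\kappa\big(f(x)-f(x^*)\big)+\mu\|x-x^*\|^q,\qquad\forall\,x\in\XX.
\end{equation}
\end{definition}

For $q=2$ this is exactly $(\kappa,\gamma)$-strong quasar-convexity \cite{HSS,LV}. We choose the units of length and loss so that the bound on the minimizers and the H\"older constant both equal one.

\begin{assumption}\label{ass}
Let $\XX=\BB_3$, $\gamma\in(0,1]$, $\nu\in[0,1]$, $\sigma\ge0$, $C\ge1$, and let $d\ge1$ be an integer. The environment is a random sequence $f_1,r_1,f_2,r_2,\dots$ of losses and measurable vector fields $r_t\colon\XX\to\RR^p$. It is drawn independently of the player's randomization and does not depend on the decisions. Almost surely:
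\begin{itemize}
\item[(A1)] Each $f_t$ is $(\kappa,\gamma)$-quasar-convex of order $q$ on $\XX$, and $x_t^*\in\BB_1$.
\item[(A2)] $\|\nabla f_t(x)-\nabla f_t(y)\|\le\|x-y\|^\nu$ for all distinct $x,y\in\XX$.
\item[(A3)] $C_T\le C$.
\item[(A4)] Given $f_1,r_1,\dots,r_{t-1},f_t$, and for every $x\in\XX$, the error $r_t(x)-\nabla f_t(x)$ has mean zero and mean squared norm at most $\sigma^2$.
\end{itemize}
The player knows all the parameters. The time-stamped answer $r_t(x_t)$ is available from round $t+d_t$ on, where $d_t\in[d]$.
\end{assumption}

Smooth losses correspond to $\nu=1$ and Lipschitz losses to $\nu=0$. A deterministic loss sequence with independent noise is a special case of this model. As in \cite{BGZ}, the minimizers are interior and the budget is at least one.

The quantities described in the introduction are
\begin{equation}\label{eq:scales}
\eps=\min\Big\{1,\max\Big\{\frac{dC}{T},\Big(\frac{\sigma^2C}{T}\Big)^{\frac{1+\nu}{1+3\nu}}\Big\}\Big\},\quad
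\delta=\eps^{\frac1{1+\nu}},\quad\lambda=\delta^\nu,\quad
b=\min\Big\{1,\Big(\frac\eps\mu\Big)^{\frac1q}\Big\}.
\end{equation}
They satisfy $\lambda\delta=\eps$, $\delta\le\lambda$, $\delta\le b$ and $\eps\le b^q\le b^2$. We also set
\[
H_*=\begin{cases}\min\{b^{-2},b/\delta\},&q=2,\\ b^{-q},&q>2,\end{cases}
\qquad
\Lambda=\begin{cases}1+\log_2H_*,&q=2,\\1,&q>2,\end{cases}
\qquad
\mathcal R=T\min\Big\{1,\frac{\lambda b\Lambda}{\kappa}\Big\}.
\]

Since $\nabla f_t(x_t^*)=0$, we have $\|\nabla f_t\|\le3$ on $\BB_2$, and every strategy has regret at most $16T$. Since $a^{1+\nu}\le\eps+(\lambda/\delta)a^2$ for all $a\ge0$, (A2) gives
\begin{equation}\label{eq:taylor}
|f_t(y)-f_t(x)-\scal{\nabla f_t(x)}{y-x}|\le\eps+\frac\lambda\delta\|y-x\|^2,\qquad\forall\,x,y\in\XX.
\end{equation}
Integrating \eqref{eq:qc} along the segment from $x_t^*$ to $x$ gives
\begin{equation}\label{eq:growth}
f_t(x)-f_t(x_t^*)\ge\frac\mu q\|x-x_t^*\|^q.
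\end{equation}

\begin{lemma}\label{lem:close}
If $\sup_\XX|f_t-f_s|\le e$, then for every $x\in\BB_2$,
\[
\|x_t^*-x_s^*\|^q\le\frac{qe}\mu,\qquad
\|x_t^*-x_s^*\|\le2b\Big(1+\frac e\eps\Big)^{\frac1q},\qquad
\|\nabla f_t(x)-\nabla f_s(x)\|\le6\lambda\Big(1+\frac e\eps\Big)^{\frac12}.
\]
\end{lemma}

\begin{proof}
Adding \eqref{eq:growth} for $f_t$ at $x_s^*$ and for $f_s$ at $x_t^*$ gives the first bound. The second follows from $q^{1/q}\le2$ and $\|x_t^*-x_s^*\|\le2$.

Put $a=\delta(1+e/\eps)^{1/2}$. If $a\le1$, apply \eqref{eq:taylor} to both losses with a step of length $a$ along $\nabla f_t(x)-\nabla f_s(x)$. This yields
\[
a\|\nabla f_t(x)-\nabla f_s(x)\|\le2e+2\eps+2(\lambda/\delta)a^2=4(e+\eps),
\]
which implies the third bound. If $a>1$, its right-hand side exceeds $6$, and both gradients have norm at most $3$.
\end{proof}

The next identity, known from \cite{E,ZC}, takes the place of convexity along a segment.

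\begin{lemma}\label{lem:segment}
Let $F\in\mathcal C^1(\RR^p)$, $y,z\in\RR^p$ and $\tau>0$. If $U$ is uniform on $(0,1)$ and $x=z+U^\tau(y-z)$, then
\[
\EE[F(y)-F(x)]=\tau\,\EE\scal{\nabla F(x)}{x-z}.
\]
\end{lemma}

\begin{proof}
Integrate the derivative of $a\mapsto aF(z+a^\tau(y-z))$ over $(0,1)$.
\end{proof}

\section{Main Results}\label{sec:main}

The algorithm keeps its decision fixed during blocks of $2N$ rounds. It maintains a descent iterate $y_k$ and an estimate $z_k$ of the minimizer. The latter is built from components $w^0,\dots,w^J$, where $w^j$ is restarted every $2^j$ blocks. The penalty $\Pi(x)=4(\|x\|-1)_+^2$ keeps the descent steps inside $\BB_2$. The parameters are
\[
N=\Big\lceil\frac{\eps T}{C}\Big\rceil,\quad n=\Big\lceil\frac T{2N}\Big\rceil,\quad J=\lceil\log_2H_*\rceil,\quad\theta=2^{\frac1q-\frac12},\quad S=\sum_{j=0}^J\theta^j,
\]
\[
\alpha=\frac b\lambda,\qquad\eta=\frac\delta{50\lambda},\qquad\tau=\frac\eta{8\alpha S}.
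\]
If $\eps=1$, then $\mathcal R=T$ and the player simply plays $0$.

\begin{algorithm}[ht]
\caption{Multiscale inertial tracking}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $y_1=w^0=\dots=w^J=0$.
\For{$k=1,\dots,n$}
\State For each $j<J$ such that $2^j$ divides $k-1$, set $w^j=0$.
\State If $k>1$ and $2^J$ divides $k-1$, set $w^J$ to the mean of $\bar x_{k-2^J},\dots,\bar x_{k-1}$.
\State Set $w_k=\sum_{j=0}^Jw^j$ and $z_k=P_{\BB_1}(w_k)$.
\State Draw $U_k$ uniformly from $(0,1)$ and play $\bar x_k=z_k+U_k^\tau(y_k-z_k)$ for $2N$ rounds.
\State Let $\hat g_k$ be $\nabla\Pi(\bar x_k)$ plus the mean of the answers to the first $N$ of these rounds.
\State Set $y_{k+1}=P_{\BB_2}(\bar x_k-\eta\hat g_k)$.
\State Set $\tilde g_k=\hat g_k-\scal{\hat g_k}{z_k}z_k$ if $\|w_k\|>1$ and $\scal{\hat g_k}{z_k}<0$, and $\tilde g_k=\hat g_k$ otherwise.
\State Replace each $w^j$ by $w^j-\alpha\theta^j\tilde g_k$.
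\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Minimax Regret under a Variation Budget}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, in every dimension, Algorithm \ref{alg} satisfies $\EE R_T^{NS}=\OO(\mathcal R)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $q\ge2$ there are $\gamma_0,c_0>0$ with the following property. Let the parameters be as in Assumption \ref{ass}, with $\gamma\le\gamma_0$, and let $p$ be at least a suitable polynomial in $T$, which depends only on $q$ and $\nu$. Then, for every randomized strategy:
\begin{enumerate}
\item Some environment satisfying Assumption \ref{ass} forces $\EE R_T^{NS}\ge c_0\mathcal R$. If $\eps\le dC/T$, it can be chosen with deterministic losses and exact gradients.
\item If $(\nu,q)\ne(1,2)$, some such environment with deterministic losses and independent noise forces $\EE R_T^{NS}\ge c_1\mathcal R/\log_2^{c_2}(2T)$, where $c_1,c_2>0$ depend only on $q$ and $\nu$.
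\end{enumerate}
\end{theorem}

Theorem \ref{thm:lower} is proved in Section \ref{sec:lb}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to show that $\EE R_T^{NS}=\OO(T\lambda b\Lambda/\kappa)$ when $\eps<1$. In that case \eqref{eq:scales} gives $\eps T/C\ge\max\{d,\sigma^2/\lambda^2\}$. Hence
\begin{equation}\label{eq:N}
N\ge d,\qquad\sigma^2/N\le\lambda^2,\qquad1\le C\le4n\eps,\qquad2Nn\le3T.
\end{equation}
In particular, the answers used in line 7 arrive in time. We complete the last block by setting $f_t=f_T$ and $r_t=\nabla f_T$ for $t>T$.

Let $e_k$ be the sum of $\sup_\XX|f_{t+1}-f_t|$ over the rounds $t$ of block $k$, and let $e(I)=\sum_{k\in I}e_k$. Then $\sum_ke_k\le4n\eps$. Let $u_k$ be the minimizer of the first loss of block $k$. Writing $\operatorname{av}$ for the average over the first $N$ rounds of the block, define
\[
F_k=\Pi+\operatorname{av}f_t,\quad g_k=\nabla F_k(\bar x_k),\quad
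\Delta_k=\operatorname{av}\big(f_t(\bar x_k)-f_t(x_t^*)\big),\quad Y_k=\operatorname{av}\|\bar x_k-x_t^*\|^q.
\]
Put $\xi_k=\hat g_k-g_k$ and $\Gamma=\sum_k\EE\|g_k\|^2$. The points $\bar x_k,z_k,u_k$ are determined by the player's randomization and by the environment up to the first loss of block $k$. So (A4) and \eqref{eq:N} give
\begin{equation}\label{eq:noise}
\EE\scal{\xi_k}{z_k-u_k}=0,\qquad\EE\|\xi_k\|^2\le\lambda^2.
\end{equation}
Within block $k$, the optimality gaps at $\bar x_k$ differ by at most $2e_k$. Therefore
\begin{equation}\label{eq:blocks}
R_T^{NS}\le2N\sum_k\Delta_k+4NC.
\end{equation}

\emph{Step 1: one minimizer per block.} Since $\scal{\nabla\Pi(x)}{x-u}\ge0$ for $u\in\BB_1$, (A1) and Lemma \ref{lem:close} imply
\begin{align*}
\kappa\Delta_k+\mu Y_k
&\le\scal{g_k}{\bar x_k-u_k}+\operatorname{av}\scal{\nabla(f_t+\Pi)(\bar x_k)}{u_k-x_t^*}\\
&\le\scal{g_k}{\bar x_k-u_k}+\Big(\|g_k\|+6\lambda\sqrt{1+e_k/\eps}\Big)\,2b\sqrt{1+e_k/\eps}\\
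&\le\scal{g_k}{\bar x_k-u_k}+\alpha\|g_k\|^2+13\lambda b(1+e_k/\eps).
\end{align*}
The last step is Young's inequality with $b^2/\alpha=\lambda b$. Summing over $k$,
\begin{equation}\label{eq:s1}
\sum_k\EE[\kappa\Delta_k+\mu Y_k]\le\sum_k\EE\scal{g_k}{\bar x_k-z_k}+\sum_k\EE\scal{g_k}{z_k-u_k}+\alpha\Gamma+65n\lambda b.
\end{equation}

\emph{Step 2: the inertial term.} We have $\bar x_k\in\BB_2$, $\|g_k\|\le11$ and $\eta\le1/50$. We claim that $\bar x_k-\eta g_k\in\BB_2$. This is clear if $\|\bar x_k\|\le3/2$. Otherwise $\scal{g_k}{\bar x_k}\ge(4-3)\|\bar x_k\|\ge3/2$, and
\[
\|\bar x_k-\eta g_k\|^2\le\|\bar x_k\|^2-3\eta+121\eta^2\le4.
\]
Projections are non-expansive, so $y_{k+1}-\bar x_k=-\eta(g_k+\xi_k')$ with $\|\xi_k'\|\le\|\xi_k\|$. By \eqref{eq:taylor}, and because $\nabla\Pi$ is $8$-Lipschitz and $\lambda/\delta\ge1$,
\begin{align*}
F_k(y_{k+1})&\le F_k(\bar x_k)-\eta\scal{g_k}{g_k+\xi_k'}+\eps+\frac\eta{10}\|g_k+\xi_k'\|^2\\
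&\le F_k(\bar x_k)-\frac\eta4\|g_k\|^2+\eta\|\xi_k\|^2+\eps.
\end{align*}
The variable $U_k$ is independent of $(F_k,y_k,z_k)$. Lemma \ref{lem:segment}, \eqref{eq:noise} and $\eta\lambda^2\le\eps$ thus give
\[
\tau\sum_k\EE\scal{g_k}{\bar x_k-z_k}\le\sum_k\EE[F_k(y_k)-F_k(y_{k+1})]-\frac\eta4\Gamma+2n\eps.
\]
We have $|F_{k+1}-F_k|\le e_k+e_{k+1}$ and $|F_n-F_1|\le C$, and $F_1$ is $11$-Lipschitz on $\BB_2$. So the sum on the right telescopes to at most $22+3C=\OO(n\eps)$. Since $\eps/\tau=400S\lambda b$, we obtain
\begin{equation}\label{eq:s2}
\sum_k\EE\scal{g_k}{\bar x_k-z_k}\le\OO(Sn\lambda b)-2\alpha S\Gamma.
\end{equation}

\emph{Step 3: the moving minimizer.} Line 9 ensures that $\|\tilde g_k\|\le\|\hat g_k\|$ and
\begin{equation}\label{eq:proj}
\scal{\hat g_k}{z_k-u}\le\scal{\tilde g_k}{w_k-u},\qquad\forall\,u\in\BB_1.
\end{equation}
Indeed, if $\tilde g_k=\hat g_k$, then $\scal{\hat g_k}{w_k-z_k}\ge0$. Otherwise $\tilde g_k\perp w_k-z_k$, and the right side exceeds the left by $-\scal{\hat g_k}{z_k}\scal{z_k}{z_k-u}\ge0$.

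Split $[n]$ into consecutive intervals of length $2^j$, the last possibly shorter, and call them the intervals of level $j$. Let $k_j$ be the first index of the one that contains $k$. Then
\[
u_k=u_{k_J}+\sum_{j<J}(u_{k_j}-u_{k_{j+1}}).
\]
The term of level $j$ is constant on each interval $I$ of that level; denote its value by $a_I$. Let $w_k^j$ be the value of $w^j$ in line 5, and let $w_I$ be this value at the first index of $I$. Expanding $\|w_k^j-\alpha\theta^j\tilde g_k-a_I\|^2$ and telescoping gives
\begin{equation}\label{eq:ogd}
\sum_{k\in I}\scal{\tilde g_k}{w_k^j-a_I}\le\frac{\|w_I-a_I\|^2}{2\alpha\theta^j}+\frac{\alpha\theta^j}2\sum_{k\in I}\|\hat g_k\|^2.
\end{equation}
Summed over all levels and intervals, the last terms have expectation at most $\alpha S(\Gamma+n\lambda^2)$. We now bound the first terms.

Let $j<J$. Then $w_I=0$, and $a_I=0$ unless $I$ is the second part of an interval of level $j+1$. In that case $a_I$ is the displacement of the minimizer across the first part $I'$. The intervals $I'$ are disjoint, and there are at most $n2^{-j}$ of them. By Lemma \ref{lem:close} and H\"older's inequality,
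\[
\sum_I\|a_I\|^2\le4b^2\sum_{I'}\Big(1+\frac{e(I')}\eps\Big)^{\frac2q}\le4b^2(n2^{-j})^{1-\frac2q}(5n)^{\frac2q}\le20nb^2\theta^{2j}.
\]
So level $j$ contributes at most $10n\lambda b\,\theta^j$.

For level $J$, put $H=2^J\in[H_*,2H_*)$ and distinguish two cases.
\begin{itemize}
\item If $H_*=b^{-q}$, then $H\le2/\eps\le8n$, so there are at most $9n/H$ intervals. Each has $\|w_I-a_I\|\le3$. As $\theta^J=H^{1/q-1/2}$, the contribution is at most
\[
41n\lambda b^{-1}H^{-1/2-1/q}\le41n\lambda b^{q/2}\le41n\lambda b.
\]
\item Otherwise $q=2$ and $1\le H_*=b/\delta<b^{-2}$. Hence $\theta=1$, $\mu b^2=\eps$ and $1/\alpha=\mu b/\delta$. The first interval has $\|w_I-a_I\|^2\le1\le4nb^2$. For a later interval $I$ with predecessor $I'$, line 4 and the first bound of Lemma \ref{lem:close} give
\[
\|w_I-a_I\|^2\le\frac1H\sum_{k\in I'}\|\bar x_k-a_I\|^2\le\frac2H\sum_{k\in I'}Y_k+\frac{4e(I')}\mu.
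\]
The contribution is therefore at most
\begin{equation}\label{eq:top}
10n\lambda b+\frac{b}{\delta H}\,\mu\sum_kY_k,\qquad\text{where }\frac b{\delta H}\le1.
\end{equation}
\end{itemize}
Combining these estimates with \eqref{eq:noise}, \eqref{eq:proj} and \eqref{eq:ogd}, we find
\begin{equation}\label{eq:s3}
\sum_k\EE\scal{g_k}{z_k-u_k}\le\OO(Sn\lambda b)+\alpha S\Gamma+\mu\sum_k\EE Y_k.
\end{equation}

\emph{Step 4: conclusion.} Insert \eqref{eq:s2} and \eqref{eq:s3} into \eqref{eq:s1}. The terms in $Y_k$ cancel, and the coefficient of $\Gamma$ is $\alpha(1-S)\le0$. Thus $\kappa\sum_k\EE\Delta_k=\OO(Sn\lambda b)$. Moreover, $S=J+1\le2\Lambda$ if $q=2$, and $S\le1/(1-\theta)$ if $q>2$. The theorem follows from \eqref{eq:N}, \eqref{eq:blocks} and $\eps\le\lambda b$.
\end{proof}

\begin{corollary}\label{cor}
Let $\gamma$ and $p$ be as in Theorem \ref{thm:lower}, and let $\eps$ be below a threshold that depends only on $\kappa,\gamma,q$. The minimax expected regret over the environments of Assumption \ref{ass} has the following order.
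\begin{enumerate}
\item For smooth losses $(\nu=1)$, where $T\eps\asymp dC+\sigma\sqrt{TC}$:
\[
\frac{T\eps}{\kappa\sqrt\mu}\log\frac1\mu\quad\text{if }q=2,\qquad\qquad
\frac{T\eps^{1/2+1/q}}{\kappa\mu^{1/q}}\quad\text{if }q>2.
\]
\item For Lipschitz losses $(\nu=0)$, where $T\eps\asymp(d+\sigma^2)C$:
\[
\frac{T\sqrt\eps}{\kappa\sqrt\mu}\log\frac1\eps\quad\text{if }q=2,\qquad\qquad
\frac{T\eps^{1/q}}{\kappa\mu^{1/q}}\quad\text{if }q>2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For small $\eps$ we have $b<1$ and $\lambda b\Lambda\le\kappa$. Let $q=2$ and $\eps\le\mu^2$. If $\nu=1$, then $H_*=\mu^{-1/2}$. If $\nu=0$, then $\eps^{-1/2}\le H_*\le\eps^{-1}$. Now apply the two theorems.
\end{proof}

\subsection{Comparison with Convex Losses}

For convex losses the coarsest time scale suffices, and the logarithm disappears.

\begin{proposition}\label{prop:convex}
Let Assumption \ref{ass} hold with $q=2$ and $\eps\le\mu$, and let every $f_t$ be convex on $\XX$. Run Algorithm \ref{alg} with $J=\lceil\log_2(4b/\delta)\rceil$, with $S=1$, and with $w_k=w^J$ in line 5. Then $\EE R_T^{NS}=\OO(T\lambda b)$.
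\end{proposition}

\begin{proof}
Let $I$ be the interval of level $J$ that contains $k$. Convexity gives $\Delta_k\le\scal{g_k}{\bar x_k-u_{k_J}}+2e(I)$. Summed over $k$, the last terms are at most $2HC\le64n\lambda b$.

Inequality \eqref{eq:s2} holds with $S=1$. Step 3, applied to level $J$ alone and using \eqref{eq:top}, gives
\[
\sum_k\EE\scal{g_k}{z_k-u_{k_J}}\le\OO(n\lambda b)+\alpha\Gamma+\frac\mu4\sum_k\EE Y_k.
\]
Since $\mu Y_k\le2\Delta_k$ by \eqref{eq:growth}, we get $\sum_k\EE\Delta_k=\OO(n\lambda b)$. We conclude by \eqref{eq:N} and \eqref{eq:blocks}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Take $\kappa=1$ and $q=2$ in Corollary \ref{cor}. By Proposition \ref{prop:convex}, the whole class is harder than its convex members by a factor of order at least $\log(1/\gamma)$ in the smooth case and $\log(1/\eps)$ in the Lipschitz case.
\item For $G$-smooth losses on $\BB_{3R}$ with minimizers in $\BB_R$, $q=2$ and $C\ge GR^2$, apply Corollary \ref{cor} to $f_t(R\,\cdot)/(GR^2)$. This gives the formula in the abstract.
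\item If $\nu=1$, $q=2$, $\sigma=0$ and $dC/T\le\mu^{3/2}$, then $N=d$, $\eta=1/50$ and $\alpha=H_*=\mu^{-1/2}$. In this range the algorithm does not need to know $C$.
\item For $\nu=1$, $q=4$ and $d=\sigma=1$, the optimal regret has order $T^{5/8}C^{3/8}$. The descent analysis gives $T^{2/3}C^{1/3}$.
\end{enumerate}
\end{remark}

\section{Examples and Applications}\label{sec:ex}

\subsection{A New Family of Strongly Quasar-Convex Functions}

The minimizers of our functions stay close to a fixed vector $v$. Wherever the player is likely to look, the gradient reveals nothing about $v$. It shows only a direction in which the minimizer has temporarily moved.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. In this section $J\ge1$ is a free integer. Let $\beta>0$, and let $\mathbf e_l$, for integers $|l|\le T+16^J$, be orthonormal vectors orthogonal to $v$. In the next lemma the minimizer is displaced by $J\beta$ along $\mathbf e_k$, while the variation per step does not grow with $J$. This is the source of the logarithm.

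\begin{lemma}\label{lem:bowl}
There are an absolute constant $K_0$, points $u(k)\in v+\operatorname{span}\{\mathbf e_l\}$ and smooth functions $D_k\colon\RR^p\to\RR$, for $k\in[T]$, such that:
\begin{enumerate}
\item $\scal{u(k)}{\mathbf e_k}=J\beta$ and $\|u(k)-v\|\le4^J\beta$;
\item $\frac12\|x-u(k)\|^2\le D_k(x)\le2\|x-u(k)\|^2$ and $\scal{\nabla D_k(x)}{x-u(k)}\ge\frac32D_k(x)$;
\item $D_k(x)=\|x-v\|^2$ whenever $\|x-v\|\ge K_04^J\beta$;
\item $\|\nabla^2D_k\|=\OO(1)$ and $|D_{k+1}-D_k|=\OO(\beta^2)$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k\in[1,T]$ be real and put $\beta_j=4^j\beta$. Define $u^J=v$ and, for $j=J-1,\dots,0$,
\[
u^j=u^{j+1}+\beta\sum_l\big(1-16^{-j}|l-k|\big)_+\mathbf e_l.
\]
Set $u=u(k)=u^0$. The sum has at most $2\cdot16^j$ nonzero terms. Hence
\[
\|u^j-u^{j+1}\|\le2\beta_j,\qquad\|u-u^j\|\le\beta_j,\qquad\|\partial_ku^j\|\le2\cdot4^{-j}\beta\quad(k\notin\mathbb Z).
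\]
Item 1 follows. With $\chi_j(x)=\chi\big(\|x-u^{j+1}\|/(K_0\beta_j)\big)$, set
\[
D_k(x)=\|x-v\|^2+\sum_{j=0}^{J-1}(1-\chi_j(x))\big(\|x-u^j\|^2-\|x-u^{j+1}\|^2\big).
\]
Let $\mathcal B_j$ be the closed ball of radius $K_0\beta_j$ about $u^{j+1}$, and let $\mathcal B_{-1}=\emptyset$. If $K_0>8$, then $\mathcal B_j$ lies in the open ball that is concentric with $\mathcal B_{j+1}$ and has half its radius. Thus $D_k(x)=\|x-v\|^2$ outside $\mathcal B_{J-1}$, which gives item 3. Near any pair $(x,k)$ with $x\in\mathcal B_j\setminus\mathcal B_{j-1}$, the sum telescopes to
\[
D_k(x)=(1-\chi_j(x))\|x-u^j\|^2+\chi_j(x)\|x-u^{j+1}\|^2.
\]
There the two squares differ by $\OO(K_0\beta_j^2)$, and the derivatives of $\chi_j$ in $x$ of order $i\le2$ are $\OO((K_0\beta_j)^{-i})$. Consequently, with constants independent of $K_0$,
\[
\|\nabla D_k(x)-2(x-u)\|=\OO(\beta_j),\quad\|\nabla^2D_k(x)\|=\OO(1),\quad
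|\partial_kD_k(x)|=\OO(K_0\beta_j4^{-j}\beta)=\OO(K_0\beta^2).
\]
The same bounds hold outside $\mathcal B_{J-1}$, with $j=J$. Integrating in $k$ proves item 4, once $K_0$ is fixed.

In the region with index $j$ we have $\|x-u\|\ge(K_0/4-1)\beta_j$, unless $j=0$ and $\|x-u^1\|<K_0\beta/2$. In that exceptional set, which contains $u$, we have $D_k(x)=\|x-u\|^2$. So, for a large $K_0$,
\[
D_k(u)=0,\qquad\|\nabla D_k(x)-2(x-u)\|\le\tfrac1{10}\|x-u\|,\quad\forall\,x\in\RR^p.
\]
Integration along rays gives $|D_k(x)-\|x-u\|^2|\le\|x-u\|^2/20$, and item 2 follows.
\end{proof}

We now hide $v$. Fix an integer $m\ge1$; the value $m=1$ suffices for part 1 of Theorem \ref{thm:lower}. Let $\omega_{l,i}$, $i\in[m]$, be orthonormal vectors orthogonal to $v$, and take $\mathbf e_l=m^{-1/2}\sum_i\omega_{l,i}$. Choose a radius $\rho$, a height $M$ and a width $\delta_0$. Let $\|v\|=4\rho$, $B=J\beta/\sqrt m$ and $h=\delta_0/B$. For a large constant $K$, we require
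\begin{equation}\label{eq:cond}
\begin{gathered}
\text{(a) }Km\delta_0\le B,\qquad\text{(b) }K4^J\beta\le\rho\le\tfrac15,\\
\text{(c) }K\gamma\rho^q\le M\le\rho^2/K\ \text{ and }\ K\gamma\le1,\qquad\text{(d) }K\sqrt m\,\kappa M/B\le\delta_0^\nu.
\end{gathered}
\end{equation}

For $k\in[T]$ introduce the coordinates
\[
a_0=1,\qquad a_i(x)=\frac{\scal x{\omega_{k,i}}}{hB}\quad(i\in[m]),\qquad a_{m+1}(x)=\frac{\scal xv}{h\|v\|^2}.
\]
They satisfy $a_i(u(k))=1/h$ for every $i\ge1$. Fix a smooth $\psi\colon\RR\to[0,4]$ with $0\le\psi'\le1$, $\psi(a)=2+a$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. Define
\begin{gather*}
Q_i=\chi(-a_{i-1})\psi(-a_i)-\chi(a_{i-1})\psi(a_i),\qquad
\Psi=\tfrac12\psi(2a_{m+1})+2\sum_{i=1}^{m+1}(Q_i+4),\\
W_k=32\kappa Mh\,\big(1-\chi(2ha_{m+1})\big)\Psi.
\end{gather*}
Note that $0\le\Psi\le34m$, and that $Q_i$ and its gradient vanish where $|a_{i-1}|\le1/2$.

Let $A=4\cdot15^q\mu\rho^q$, so that $A\le\kappa M$ by (c). Define $\varphi$ on $[0,\infty)$ by $\varphi(0)=0$ and by its continuous derivative. We set $\varphi'(E)=AE^{q/2-1}$ on $[0,1]$, $\varphi'(2)=M$ and $\varphi'=\kappa M$ on $[3,\infty)$, and we interpolate affinely on $[1,2]$ and $[2,3]$. Finally,
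\[
f^{(k)}(x)=\varphi\big(D_k(x)/\rho^2\big)+\Phi(x)+W_k(x),\qquad\text{where }\Phi(x)=4^q\mu(\|x\|-5\rho)_+^q.
\]

\begin{proposition}\label{prop:hard}
Let $K$ be large enough in terms of $q$, let \eqref{eq:cond} hold, and suppose that $q=2$ or $J=1$. Then:
\begin{enumerate}
\item $f^{(k)}$ satisfies (A1) and (A2), with minimizer $u(k)$ and minimum $0$;
\item $|f^{(k+1)}-f^{(k)}|=\OO(\mu\beta^q+\sqrt m\,\delta_0^{1+\nu})$ everywhere;
\item if $|a_{m+1}(x)|\le1/2$, then $f^{(k)}(x)\ge M$ and
\[
\nabla f^{(k)}(x)=\frac{2\kappa M}{\rho^2}x+\nabla\Phi(x)+64\kappa Mh\sum_{i=1}^{m+1}\nabla_xQ_i.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Write $u=u(k)$ and $E=D_k(x)/\rho^2$. Implied constants do not depend on $K$ or $m$. By (b), $\|u\|\le5\rho\le1$. All three terms of $f^{(k)}$ are nonnegative and vanish at $u$.

\emph{Quasar-convexity.} We first show that $\scal{\nabla W_k(x)}{x-u}\ge0$. The derivative of $a_i$ along $x-u$ is $(ha_i-1)/h$ for $i\ge1$. So the cutoff $1-\chi(2ha_{m+1})$ has a nonnegative derivative in this direction, and it is enough to prove
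\[
\sum_{i=1}^{m+1}(ha_i-1)\,\partial\Psi/\partial a_i\ge0.
\]
Each $\partial Q_l/\partial a_i$ is nonpositive and vanishes for $|a_i|>2$. As $h\le1/3$, all the corresponding terms are nonnegative. The term $\frac12\psi(2a_{m+1})$ contributes only if $|a_{m+1}|\le1$, and then at least $-(1+h)$. In that case let $i\ge1$ be the first index with $|a_i|\le1$. Since $|a_{i-1}|\ge1$, we have $\partial Q_i/\partial a_i=-1$. This contributes at least $2(1-h)\ge1+h$, as required.

Next, $E\varphi'(E)\ge\kappa\varphi(E)$. On $[0,2]$ this holds because $\varphi$ is convex there. Beyond $2$ it follows from $\varphi'\ge\kappa M$ and $\varphi(E)\le ME$.

If $W_k(x)\ne0$, then $ha_{m+1}<1/2$. Hence $\|x-v\|\ge2\rho$ and $E\ge4$, and (a) gives $W_k\le\kappa M\le\frac14E\varphi'(E)$. Also $\scal{\nabla\Phi(x)}{x-u}\ge q\Phi(x)$, because $\|u\|\le5\rho$. By Lemma \ref{lem:bowl},
\[
\scal{\nabla f^{(k)}(x)}{x-u}\ge\tfrac32E\varphi'(E)+2\Phi(x)\ge\kappa f^{(k)}(x)+\tfrac14E\varphi'(E)+\Phi(x).
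\]
If $\|x\|\ge10\rho$, then $\Phi(x)\ge\mu(2\|x\|)^q\ge\mu\|x-u\|^q$. Otherwise $\|x-u\|\le15\rho$, and
\[
\tfrac14E\varphi'(E)\ge\tfrac A4\min\{E,1\}^{q/2}\ge\tfrac A4\Big(\frac{\|x-u\|}{15\rho}\Big)^q=\mu\|x-u\|^q.
\]
This proves (A1).

\emph{Regularity.} We have $\varphi'(E)+E|\varphi''(E)|=\OO(M)$ away from the break points, $\|\nabla E\|^2=\OO(E/\rho^2)$ and $\|\nabla^2E\|=\OO(\rho^{-2})$. So the gradient of $\varphi(E)+\Phi$ is Lipschitz on $\XX$, with constant $\OO(M/\rho^2+\mu)=\OO(1/K)$ by (c).

The map $x\mapsto(a_1,\dots,a_{m+1})$ has norm $1/\delta_0$, since $B\le\|v\|$. In these coordinates, $\Psi$ has a gradient of norm $\OO(\sqrt m)$ and a tridiagonal Hessian with bounded entries. Using $mh\le1$ and (d), we obtain
\[
\|\nabla W_k\|=\OO\Big(\frac{\sqrt m\,\kappa M}B\Big)=\OO\Big(\frac{\delta_0^\nu}K\Big),\qquad
\|\nabla^2W_k\|=\OO\Big(\frac{\kappa M}{B\delta_0}\Big)=\OO\Big(\frac{\delta_0^{\nu-1}}K\Big).
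\]
Use the first bound when $\|x-y\|\ge\delta_0$ and the second otherwise. The $\nu$-H\"older constant of $\nabla f^{(k)}$ on $\XX$ is then $\OO(1/K)$, which proves (A2).

\emph{Variation.} The functions $D_k$ and $D_{k+1}$ differ only where $\|x-v\|\le K_04^J\beta$. There both are $\OO(16^J\beta^2)$, hence at most $\rho^2$. So the first term of $f^{(k)}$ changes by $\OO(\mu(4^J\beta)^{q-2}\beta^2)$. This is $\OO(\mu\beta^q)$, because $q=2$ or $J=1$. Moreover, $0\le W_k=\OO(\kappa Mmh)=\OO(\sqrt m\,\delta_0^{1+\nu})$ by (d). This proves item 2.

\emph{The slab $|a_{m+1}|\le1/2$.} Here $E=\|x\|^2/\rho^2-32ha_{m+1}+16\ge4$. Hence $f^{(k)}\ge\varphi(3)\ge M$ and $\varphi'(E)=\kappa M$. The cutoff equals one and $\frac12\psi(2a_{m+1})=1+a_{m+1}$. The terms $\mp32\kappa Mh\,a_{m+1}$ of $\varphi(E)$ and $W_k$ cancel, which gives item 3.
\end{proof}

\subsection{Application to the Lower Bound}\label{sec:lb}

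\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: parameters.} Fix $K$ as in Proposition \ref{prop:hard}. Let $c>0$ be a small constant and put $\varsigma=\frac1{1+\nu}-\frac1q\in[0,1]$. For part 1, take $m=1$ and $\eps_0=c\eps$. For part 2 we have $\varsigma>0$. There we take the least $m$ with $2^m/m!\le1/(4T)$, so that $m=\OO(\log 2T)$, and $\eps_0=c\eps m^{-2/\varsigma}$. In both cases, set
\[
\delta_0=\eps_0^{1/(1+\nu)},\qquad\beta=\min\big\{1/(20K),(\eps_0/\mu)^{1/q}\big\}.
\]
If $c$ and $\gamma_0$ are small enough in terms of $q$, then $\gamma\le1/(25K^2)$ and
\begin{equation}\label{eq:ratio}
\frac\beta{\delta_0}\ge m^2\min\Big\{\frac{c^{-1/2}}{20K},\mu^{-1/q}\Big\}\ge2K^2(4K)^qm^2.
\end{equation}
For $j\ge1$ define
\[
M_j=\min\Big\{\frac1{25K},\frac{j\delta_0^\nu\beta}{Km\kappa}\Big\},\qquad
\rho_j=\min\Big\{\frac15,\Big(\frac{M_j}{K\gamma}\Big)^{1/q}\Big\}.
\]
If $\rho_1=1/5$, then $\rho_1\ge4K\beta$. If $\rho_1<1/5$, then $M_1<1/(25K)$, and $\mu\beta^q\le\delta_0^{1+\nu}$ gives
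\begin{equation}\label{eq:rho}
\Big(\frac{\rho_1}\beta\Big)^q=\frac{\delta_0^\nu\beta}{2K^2m\mu\beta^q}\ge\frac\beta{2K^2m\delta_0}\ge(4K)^q.
\end{equation}
Hence $\rho_1\ge4K\beta$ in both cases. Take $J=\lfloor\log_4(\rho_1/(K\beta))\rfloor\ge1$ if $q=2$, and $J=1$ if $q>2$. Let $M=M_J$ and $\rho=\rho_J\ge\rho_1$.

Condition (a) of \eqref{eq:cond} follows from \eqref{eq:ratio}. Conditions (b) and (d), and the inequality $K\gamma\rho^q\le M$, hold by definition. The inequality $M\le\rho^2/K$ is clear if $\rho=1/5$, and otherwise it follows from $M=K\gamma\rho^q$. So Proposition \ref{prop:hard} applies. For small $c$ it gives
\begin{equation}\label{eq:step}
|f^{(k+1)}-f^{(k)}|=\OO(\sqrt m\,\eps_0)\le\eps/4.
\end{equation}

If $m=1$, then $\beta\asymp b$ and $\delta_0\asymp\delta$. For $q=2$, either $\rho_1=1/5$ or \eqref{eq:rho} holds, so $H_*=\OO((\rho_1/\beta)^2)$ and $\Lambda=\OO(J)$. Thus, for every $q$, the product $TM$ is at least a constant multiple of $\mathcal R$. In part 2, the ratios $b/\beta$ and $\delta/\delta_0$ and the number $\Lambda\le1+\log_2T$ are bounded by constant multiples of powers of $\log_2(2T)$. The same conclusion then holds up to such a power. It remains to force an expected regret of at least $TM/2$.

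\emph{Step 2: the environment.} Give $v$ and each $\omega_{l,i}$ its own block of $p'$ coordinates. Draw $v/\|v\|$ and the $\omega_{l,i}$ independently and uniformly from the unit spheres of their blocks. Time is divided into phases, and the loss in phase $k$ is $f^{(k)}$.

Let $Z_1,\dots,Z_T$ be independent Bernoulli variables of mean $\pi$, and call a round with $Z_t=1$ a success. Let $\iota(x)$ be the largest $i\in\{0,\dots,m\}$ with $|a_i(x)|>1/2$. In phase $k$ the answer is
\[
r_t(x)=\nabla f^{(k)}(x)+\Big(\frac{Z_t}\pi-1\Big)64\kappa Mh\,\nabla_xQ_{\iota(x)+1}.
\]
It is unbiased, and it is exact if $\pi=1$. Its variance is $\OO((\kappa M/B)^2/\pi)$, which is at most $\lambda^2/\pi$ by (d), provided that $K$ was chosen large enough.

If $\eps>dC/T$, then \eqref{eq:scales} gives $\lambda^2/\sigma^2\le C/(\eps T)<1$. We use one of three schedules.
\begin{itemize}
\item[(S1)] If $\eps\le dC/T$, take $\pi=1$, all delays equal to $d$, and phases of $d$ rounds. Put $\ell_t=0$.
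\item[(S2)] If $\eps>dC/T$, for part 1, take $\pi=\lambda^2/\sigma^2$ and $d_t=1$. A new phase begins after each of the first $\lfloor4\pi T\rfloor$ successes.
\item[(S3)] If $\eps>dC/T$, for part 2, take $\pi=\lambda^2/\sigma^2$, $d_t=1$, and phases of $\lceil1/\pi\rceil$ rounds.
\end{itemize}
Each schedule changes phase at most $4C/\eps$ times. By \eqref{eq:step}, Assumption \ref{ass} holds for every fixed choice of the directions. In (S1) and (S3) the losses are then deterministic.

In (S2) and (S3), let $\ell_t$ be the number of successes in the current phase before round $t$. With probability at least $3/4$,
\begin{equation}\label{eq:good}
\ell_t\le m-1\qquad\text{for all }t\in[T].
\end{equation}
For (S2), Markov's inequality bounds the total number of successes by $4\pi T$ with that probability. For (S3), a given phase contains at least $m$ successes with probability at most $2^m/m!\le1/(4T)$. For (S1) the claim is trivial.

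\emph{Step 3: the player does not find $v$.} Fix the player's randomization and a sequence $(Z_t)$ that satisfies \eqref{eq:good}. Call $x$ \emph{blind} in round $t$ if $|a_i(x)|\le1/2$ for all $i$ with $\ell_t<i\le m+1$. At a blind point, item 3 of Proposition \ref{prop:hard} gives
\begin{equation}\label{eq:blind}
r_t(x)=\frac{2\kappa M}{\rho^2}x+\nabla\Phi(x)+64\kappa Mh\Big(\sum_{i\le\iota'}\nabla_xQ_i+\frac{Z_t}\pi\nabla_xQ_{\iota'+1}\Big),
\end{equation}
where $\iota'$ is the largest $i\le\ell_t$ with $|a_i(x)|>1/2$.

Consider an auxiliary game in which the player receives the right-hand side of \eqref{eq:blind} at every point, blind or not. That expression involves only $x$ and the vectors $\omega_{k,i}$ of the current phase with $i\le\ell_t+Z_t$. Hence the auxiliary decision $x_t$ is independent of $v$ and of the current $\omega_{k,i}$ with $i>\ell_t$. In (S1) this holds because no answer from the current phase has arrived.

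If $\omega$ is uniform on the unit sphere of a block and independent of $x\in\BB_3$, the standard bound on spherical caps gives
\[
\Pr\big(|\scal x\omega|>\delta_0/2\big)\le2\exp(-p'\delta_0^2/72).
\]
Take $p'=\lceil72\delta_0^{-2}\ln(8T(m+1))\rceil$. Recall that $hB=\delta_0\le h\|v\|$. By a union bound, all auxiliary decisions are blind with probability at least $3/4$. On this event the two games coincide, by induction on $t$, and each round has regret at least $M$.

The regret is always nonnegative, so its expectation is at least $\frac9{16}TM$. The same bound holds for some fixed choice of the directions. Finally, $16^J\le\beta^{-2}\le\delta_0^{-2}$, $\delta_0\ge\eps_0$ and $\eps\ge1/T$. So the construction uses a number of coordinates that is polynomial in $T$, and it works in every larger dimension.
\end{proof}

\subsection{Fractional Losses}

\begin{example}
The following losses include the quadratic fractional functions with affine denominator studied in \cite{LV}. Let $f=g/l$, where $g$ is smooth and $s$-strongly convex, and $l$ is affine with $0<l_-\le l\le l_+$ on $\XX$. The function $g-f(x^*)l$ is $s$-strongly convex and vanishes at $x^*$. The quotient rule therefore gives
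\[
\scal{\nabla f(x)}{x-x^*}\ge\frac{l(x^*)}{l(x)}\big(f(x)-f(x^*)\big)+\frac s{2l(x)}\|x-x^*\|^2.
\]
Thus \eqref{eq:qc} holds with $q=2$, $\kappa=l_-/l_+$ and $\gamma=s/l_-$. After rescaling, Theorem \ref{thm:upper} applies to sequences of such losses with minimizers in $\BB_1$. Their variation budget can be bounded directly from the drift of the coefficients.
\end{example}

\section{Conclusions and Future Work}\label{sec:con}

Under Assumption \ref{ass}, in high dimension and for $\gamma\le\gamma_0$, the minimax regret equals $\mathcal R$ up to constants that depend only on $q$. Randomized inertia yields the accelerated rates. Following the minimizer at many time scales compensates for the lack of convexity, at a logarithmic cost for $q=2$ that cannot be avoided.

Several questions remain open. Better rates may be possible in a fixed dimension. Our upper bound does not cover minimizers on the boundary or environments that react to the player, and in general it needs to know $C$. For deterministic loss sequences with dominant noise, our lower bound loses a power of $\log T$ and does not cover the case $(\nu,q)=(1,2)$.

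\begin{thebibliography}{99}
\bibitem{AO} Z. Allen-Zhu and L. Orecchia, Linear coupling: an ultimate unification of gradient and mirror descent, ITCS, 2017.
\bibitem{A} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, \emph{Math. Program.} 199, 2023.
\bibitem{BGZ} O. Besbes, Y. Gur and A. Zeevi, Non-stationary stochastic optimization, \emph{Oper. Res.} 63, 2015.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184, 2020.
\bibitem{Cu} A. Cutkosky, Parameter-free, dynamic, and strongly-adaptive online learning, ICML, 2020.
\bibitem{E} M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massouli\'e and A. Taylor, A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip, NeurIPS, 2021.
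\bibitem{GLZ} X. Gao, X. Li and S. Zhang, Online learning with non-convex losses and non-stationary regret, AISTATS, 2018.
\bibitem{GZL} Z. Guan, Y. Zhou and Y. Liang, On the hardness of online nonconvex optimization with single oracle feedback, ICLR, 2024.
\bibitem{HMR} M. Hardt, T. Ma and B. Recht, Gradient descent learns linear dynamical systems, \emph{J. Mach. Learn. Res.} 19, 2018.
\bibitem{HSS} O. Hinder, A. Sidford and N. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, COLT, 2020.
\bibitem{JO} A. Jacobsen and F. Orabona, An equivalence between static and dynamic regret minimization, NeurIPS, 2024.
\bibitem{LV} F. Lara and C. Vega, Delayed feedback in online non-convex optimization: a non-stationary approach with applications, arXiv:2412.14506.
\bibitem{N} Yu. Nesterov, Universal gradient methods for convex optimization problems, \emph{Math. Program.} 152, 2015.
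\bibitem{PS} Y.-M. Pun and I. Shames, Online non-stationary stochastic quasar-convex optimization, preprint, 2024.
\bibitem{RBGM} A. Roy, K. Balasubramanian, S. Ghadimi and P. Mohapatra, Multi-point bandit algorithms for nonstationary online nonconvex optimization, arXiv:1907.13616.
\bibitem{SHW} S. Sahu, C. J. Hogan and M. T. Wells, On the provable suboptimality of momentum SGD in nonstationary stochastic optimization, arXiv:2601.12238.
\bibitem{WW} J.-K. Wang and A. Wibisono, Continuized acceleration for quasar convex functions in non-convex optimization, ICLR, 2023.
\bibitem{ZC} Q. Zhang and A. Cutkosky, Random scaling and momentum for non-smooth non-convex optimization, ICML, 2024.
\bibitem{ZCP} Z. Zhang, A. Cutkosky and I. Ch. Paschalidis, Unconstrained dynamic regret via sparse coding, NeurIPS, 2023.
\bibitem{Z} M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, ICML, 2003.
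\end{thebibliography}

\end{document}
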